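\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Levy}{L\'evy}
\newcommand{\LK}{L\'evy-Khintchine}
\newcommand{\LevyTower}{\textsf{L\'evy-Tower}}
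\newcommand{\QTower}{\textsf{Quantum-L\'evy-Tower}}
\newcommand{\HLL}{\textsf{HyperLogLog}}
\newcommand{\Alarm}{\textsf{Alarm}}
\newcommand{\Update}{\mathsf{Update}}

\title{Quantum \Levy{} Sketches: Optimal Moment Estimation\\
and a Converse to the \LK{} Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pettie and Wang turned two families of random processes into sketches for the
$f$-moment $f(\x)=\sum_{v\in[n]}f(\x(v))$ of a data stream. Subordinators give
sketches as small as \HLL, but only for concave $f$. General \Levy{} processes
reach every frequency moment up to $F_2$, but their sketches are exponentially
larger. We show that
\begin{itemize}
\item[I.] this divide is unavoidable for classical memory and disappears for
\emph{quantum} memory, and
\item[II.] the \LK{} formula determines which moments can be sketched with a
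bounded number of qubits.
\end{itemize}
In more detail, we prove the following.
\begin{itemize}
\item One pass over an insertion-only stream of polynomial length suffices to
$(1\pm\epsilon)$-approximate $F_2$ with $O(\epsilon^{-2}+\log n)$ qubits, or
with $O(\epsilon^{-2}+\log\log n)$ qubits given a random oracle. Both bounds
are optimal. Classical algorithms are known to need
$\Omega(\epsilon^{-2}\log(\epsilon^2n))$ bits. The oracle bound holds for every
nondecreasing real characteristic exponent, and is exponentially below the
classical space of $F_p$ for every $p\in(1,2]$.
\item For nondecreasing $f$, a bounded number of bits can compare $f(\x)$ with
a threshold, up to a constant factor, if and only if $f$ is comparable to the
Laplace exponent of a subordinator. A bounded number of qubits can do so if and
only if $f$ is comparable to a real characteristic exponent.
\item In turnstile streams of any dimension, a bounded number of qubits
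suffices at every accuracy if and only if $f$ has approximate
Fourier-Hahn-\Levy{} decompositions of bounded ratio. Thus the tractability
conjecture of Pettie and Wang, which fails for polylogarithmic space, becomes
an exact characterization for bounded space.
\end{itemize}
\end{abstract}

\section{Introduction}

The earliest sketches were tiny. Morris~\cite{Morris} counted to $n$ with
$O(\log\log n)$ bits, and the work that leads from Flajolet and
Martin~\cite{FM} to \HLL~\cite{HLL} counts distinct elements with registers of
the same size. The $F_2$ sketch of Alon, Matias, and Szegedy~\cite{AMS} is
different: each of its $\epsilon^{-2}$ counters takes $\log n$ bits. Almost
thirty years later, Braverman and Zamir~\cite{BZ} proved that this product is
necessary even when the stream has no deletions.

Pettie and Wang~\cite{PW} traced both kinds of sketch to \Levy{} processes. The
small sketches simulate subordinators and the large ones simulate general
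\Levy{} processes. They asked whether the \LK{} representation theorem also
marks the \emph{limit} of what can be sketched. In this paper we answer that
question for bounded memory. The answer leads to quantum sketches, and to an
algorithm that estimates $F_2$ in the space that classical algorithms use for
counting distinct elements.

\medskip
We first fix the model. A vector $\x$, initially zero, is indexed by $[n]$. An
\emph{incremental} stream consists of at most $N$ operations $\Update(v)$, each
adding $1$ to $\x(v)$. A \emph{turnstile} stream consists of at most $N$
operations $\Update(v,y)$, each adding some $y\in\{-N,\dots,N\}^d$ to
$\x(v)\in\Z^d$. We write $f(\x)=\sum_vf(\x(v))$, and $F_p$ for the case
$f(x)=|x|^p$.

\begin{definition}[quantum and classical sketches]\label{def:model}
An \emph{$s$-qubit sketch} specifies, for each value of the random oracle, an
initial state on $s$ qubits, a quantum channel for each possible update, and a
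final measurement. An \emph{$s$-bit sketch} is defined likewise, with
distributions on $\{0,1\}^s$ as states and stochastic matrices as channels. In
the \emph{standard model} there is no oracle.
\end{definition}

As with \HLL, the current update and its hash values are read for free, and so
are fresh random bits. Everything carried from one update to the next is
charged. This includes classical side information, such as a count of the
updates seen so far.

\begin{problem}[$f$-moment estimation]
Output a $(1\pm\epsilon)$-approximation of $f(\x)$ with probability at least
$2/3$.
\end{problem}

\begin{problem}[$f$-moment testing]\label{prob:test}
Given $T>0$ and $D>1$ in advance, accept if $f(\x)\le T$ and reject if
$f(\x)\ge DT$, each with probability at least $2/3$. We call $f$
\emph{$D$-testable} with $s$ bits (or qubits) if a sketch of that size exists
for every $n$, $N$, and $T$.
\end{problem}

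Problem~\ref{prob:test} is the task performed by a single level of a
subsampling sketch. Three lines of earlier work bear on these problems.

\begin{description}
\item[Moments in incremental streams.]
In the standard model, Kane, Nelson, and Woodruff~\cite{KNW} estimate $F_0$
with an optimal $O(\epsilon^{-2}+\log n)$ bits. With an oracle and fixed
$\epsilon$, doubly logarithmic space suffices for $F_p$ with $p\le1$, and for
all Laplace exponents of subordinators~\cite{Cohen,JW,PW}. For $F_2$ on
streams of length $n$ over a polynomial universe, the optimal classical space
is $\Theta(\epsilon^{-2}\log(\epsilon^2n))$ when
$\epsilon\gg n^{-1/2}$~\cite{BZ}.

\item[Tractability.]
Braverman and Ostrovsky~\cite{BO} and Braverman, Chestnut, Woodruff, and
Yang~\cite{BCWY} classified the monotone functions, and then almost all
functions, whose moments have small sketches. Pettie and Wang~\cite{PW}
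conjectured that every such function is close to a difference of two
characteristic exponents that are not much larger than it; see also
Wang~\cite{Wang}. For constant-size two-party sketches of \emph{norms}, Andoni,
Krauthgamer, and Razenshteyn~\cite{AKR} proved an equivalence with embeddings,
up to constant distortion.

\item[Quantum streaming.]
Quantum memory helps for specially designed problems~\cite{LeGall,GKKRW}, for
triangle counting~\cite{Kallaugher}, for directed cuts~\cite{KPV}, and for
certain tasks on random inputs~\cite{Zhao,BDJ}. For frequency moments and
entropy, the algorithms of Montanaro~\cite{Montanaro}, Hamoudi and
Magniez~\cite{HM}, and Feng et al.~\cite{Feng} gain their advantage by making
many passes. To our knowledge no one-pass advantage for $F_2$ was known.
\end{description}

\subsection{A New Perspective}

Our results can be summarized in one sentence.
\begin{center}
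\emph{In bounded memory, bits sketch the moments that come from subordinators,\\
and qubits sketch the moments that come from symmetric \Levy{} processes.}
\end{center}

\paragraph{Roadmap.} Section~\ref{sec:qubit} explains why a cell of the
\LevyTower{} of~\cite{PW} fits in one qubit. Section~\ref{sec:obstacles}
describes the two obstacles between that observation and an optimal algorithm.
Section~\ref{sec:results} states the theorems.

\subsection{\Levy{} Processes and Qubits}\label{sec:qubit}

Let $X$ be a symmetric \Levy{} process with characteristic exponent $f$, and
let $X^{(v)}$ be independent copies supplied by the oracle. A cell of the
\LevyTower{} stores the angle
\[
\theta=\sum_{v}\inner{X^{(v)}_t,\x(v)}\bmod 2\pi,
\qquad\text{for which}\qquad \E e^{i\theta}=e^{-tf(\x)}.
\]
Only the leading digits of $\theta$ matter to the estimator. The other digits
are kept so that many tiny increments can accumulate.

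A qubit accumulates small rotations without extra digits. This effect is
familiar from quantum automata~\cite{AF,GH,AD}, and is also used
in~\cite{Zhao}. Start in $\ket0$, let $\mathsf T$ be the bit flip, and on
$\Update(v,y)$ apply $\exp(\frac i2\inner{X_t^{(v)},y}\mathsf T)$. The final
state is $\cos(\theta/2)\ket0+i\sin(\theta/2)\ket1$, so
\begin{equation}\label{eq:qubit}
\pr(\text{a measurement returns }1)=\E\sin^2(\theta/2)
=\tfrac12\bigl(1-e^{-tf(\x)}\bigr).
\end{equation}
We call this register a \emph{\Levy{} qubit}. If we knew a time
$t=\Theta(1/f(\x))$, then $O(\epsilon^{-2})$ \Levy{} qubits would estimate
$f(\x)$.

\subsection{Measurement and Compression}\label{sec:obstacles}

The right $t$ is unknown, and keeping every scale $t=2^{-k}$ would bring back
the factor $\log n$. The classical remedy~\cite{KNW} is to watch a rough
estimate and keep only nearby scales. Here two things go wrong.

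First, watching a qubit changes it. If a \Levy{} qubit for $F_2$ is measured
after every update, then probabilities add instead of angles, and it records
$F_1$. This is the Zeno effect~\cite{MS}. Measuring on a fixed schedule does
not help, since $F_2$ can double from $T$ in about $\sqrt T$ updates or in
about $T$. We construct an \Alarm{} on $O(\log\log N)$ qubits that can be
checked after every update. It is a wave packet on the circle with a soft
absorbing region. The absorption is chosen so that the surviving wave function
stays bounded in a complex strip, however the stream moves it. A
polylogarithmic number of Fourier modes then suffices. Wave packets in
absorbing potentials are used in the theory of quantum clocks~\cite{WSPSR},
where they move at a known constant speed.

Second, a quantum register cannot be copied to start the next scale. We start
each scale early enough that the missed prefix is negligible, so
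$\Theta(\log(1/\epsilon))$ scales are alive at once. The young ones are
superpositions of sparse strings, and we store only their syndromes under a
linear code, as is done for fermionic states in~\cite{BGMT}. The rotations act
\emph{exactly} on syndromes. Errors therefore arise only when the code is
changed, and do not grow with the length of the stream.

\subsection{New Results}\label{sec:results}

\begin{theorem}[\QTower, Section~\ref{sec:tower}]\label{thm:main}
Let $f(z)=Az^2+\int(1-\cos sz)\,\nu(ds)$ be a real characteristic exponent
that is nondecreasing on $\R_+$. With a random oracle, the $f$-moment of an
incremental stream can be $(1\pm\epsilon)$-approximated with probability
$9/10$ using
\[
O(\epsilon^{-2}+\log\log N)\text{ qubits.}
\]
In the standard model, $F_2$ can be $(1\pm\epsilon)$-approximated with
probability $9/10$ using $O(\epsilon^{-2}+\log(nN))$ qubits. The hidden
constants are absolute.
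\end{theorem}

The first part covers $F_p$ for all $p\in(0,2]$. Both bounds are optimal for
$F_2$ (Proposition~\ref{prop:optimal}). Table~\ref{tab:summary} compares them
with the classical bounds.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\textsf{Problem} & \textsf{Bits} & \textsf{Qubits (this paper)}\\\hline\hline
$F_2$, standard model & $\Theta(\epsilon^{-2}\log n)$ \cite{AMS,BZ}
 & $\Theta(\epsilon^{-2}+\log n)$\\
$F_p$ with $1<p\le2$, random oracle & $\Omega(\log n)$ (Theorem~\ref{thm:incremental})
 & $\Theta(\epsilon^{-2}+\log\log n)$\\\hline
\end{tabular}
\caption{Incremental streams of polynomial length, with $\epsilon\ge n^{-c}$
for a small constant $c>0$.}
\label{tab:summary}
\end{table}

The next two theorems are converses. We call two functions \emph{comparable}
if their ratio on the positive integers lies between two positive constants.

\begin{theorem}[bits versus qubits, Section~\ref{sec:incremental}]\label{thm:incremental}
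Let $f:\N\to\R_+$ be nondecreasing with $f(0)=0<f(1)$. In incremental streams
with a random oracle:
\begin{enumerate}
\item[(a)] $f$ is $O(1)$-testable with $O(1)$ bits if and only if it is
comparable to the Laplace exponent of a subordinator.
\item[(b)] $f$ is $O(1)$-testable with $O(1)$ qubits if and only if it is
comparable to a real characteristic exponent.
\item[(c)] For fixed $p>1$ and $N=n$, a classical sketch that approximates
$F_p$ within a constant factor has $\Omega(\log n)$ bits.
\end{enumerate}
\end{theorem}

An \emph{$(\epsilon,\rho)$-decomposition} of $f:\Z^d\to\R_+$ is a pair of real
characteristic exponents $g_+,g_-$ with
\[
|g_+-g_--f|\le\epsilon f\qquad\text{and}\qquad g_++g_-\le\rho f
\qquad\text{on }\Z^d.
\]
This is the object sought by the approximate Fourier-Hahn-\Levy{} method
of~\cite{PW}.

\begin{theorem}[Fourier-Hahn-\Levy{} characterization, Section~\ref{sec:fhl}]\label{thm:fhl}
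Let $f:\Z^d\to\R_+$ satisfy $f(0)=0$ and $f(-y)=f(y)$, and let
$0<\epsilon\le1/2$. In turnstile streams with a random oracle:
\begin{enumerate}
\item[(a)] If $f$ is $(1+\epsilon)$-testable with $s$ qubits, then it has an
$(\epsilon,2^{s/2})$-decomposition.
\item[(b)] If $f$ has an $(\epsilon,\rho)$-decomposition with $\rho\ge1$, then
it is $(1+10\epsilon)$-testable with $O(\rho^2/\epsilon^2)$ qubits.
\end{enumerate}
Hence $f$ is testable with boundedly many qubits at every accuracy if and only
if, for every $\epsilon$, it has an $(\epsilon,\rho)$-decomposition with
$\rho$ finite.
\end{theorem}

Theorem~\ref{thm:fhl} assumes no monotonicity, so it includes the nearly
periodic functions, and its bounds do not depend on $d$. Conjecture~1
of~\cite{PW} asserts the analogue of (a) with both space and ratio
polylogarithmic. Proposition~\ref{prop:counter} shows that this version is
false.

\subsection{Organization}

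Section~\ref{sec:prelim} collects facts about \Levy{} processes.
Section~\ref{sec:tower} builds the \QTower{} and proves that it is optimal.
Sections~\ref{sec:incremental} and~\ref{sec:fhl} prove the converses for
incremental and turnstile streams, and can be read independently of
Section~\ref{sec:tower}. Section~\ref{sec:conclusion} discusses limitations and
a conjecture.

\section{Preliminaries: \Levy{} Processes and Their Projections}\label{sec:prelim}

The letter $C$ denotes an absolute constant that may change between
occurrences, and $|\cdot|$ is the Euclidean norm. A \emph{real characteristic
exponent} is a function
\[
f(z)=\inner{z,Az}+\int_{\R^d}(1-\cos\inner{s,z})\,\nu(ds),
\qquad A\succeq0,\quad\int\min\{1,|s|^2\}\,\nu(ds)<\infty.
\]
By the \LK{} theorem~\cite{Sato}, these are the functions for which some
symmetric \Levy{} process satisfies $\E e^{i\inner{z,X_t}}=e^{-tf(z)}$. A
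\emph{Laplace exponent} is a function
\[
G(z)=c\,\mathbf 1\{z>0\}+\gamma z+\int_0^\infty(1-e^{-sz})\,\nu(ds),
\qquad c,\gamma\ge0,\quad\int\min\{1,s\}\,\nu(ds)<\infty.
\]
These are the functions for which some (possibly killed) subordinator
satisfies $\E e^{-zX_t}=e^{-tG(z)}$. When $c=0$, subordinating a Brownian
motion shows that $G(z^2)$ is a real characteristic exponent~\cite{Sato}.

\begin{lemma}\label{lem:basic}
\emph{(a)} A real characteristic exponent satisfies
$\sqrt{f(\x+\y)}\le\sqrt{f(\x)}+\sqrt{f(\y)}$. In particular
$f(kz)\le k^2f(z)$ for $k\in\N$.
\emph{(b)} A finite pointwise limit on $\Z^d$ of real characteristic exponents
agrees on $\Z^d$ with a real characteristic exponent.
\end{lemma}
\begin{proof}
For (a), write $1-\cos u=\frac12|1-e^{iu}|^2$ and use
$|1-e^{i(u+u')}|\le|1-e^{iu}|+|1-e^{iu'}|$ and Minkowski's inequality. For
(b), the \LK{} formula for the group $\Z^d$~\cite[\S18]{BF} says that the
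restrictions in question are exactly the real negative definite functions that
vanish at $0$. That class is closed under pointwise limits.
\end{proof}

Call $\y^0,\dots,\y^\ell\in\R^n$ a \emph{monotone path to $\y$} if
$0=\y^0\le\y^1\le\dots\le\y^\ell=\y$ coordinatewise. The following is a form of
the maximal inequality of Braverman, Chestnut, Ivkin, Nelson, Wang, and
Woodruff~\cite{BPTree}.

\begin{lemma}\label{lem:max}
For a monotone path to $\y$ and $4$-wise independent uniform signs $\xi$, we
have $\pr(\max_\tau|\inner{\xi,\y^\tau}|\ge\lambda)\le C|\y|^2/\lambda^2$.
\end{lemma}
\begin{proof}
For $\sigma\le\tau$, monotonicity gives
$|\y^\tau-\y^\sigma|^2\le|\y^\tau|^2-|\y^\sigma|^2$. Hence
$\E\inner{\xi,\y^\tau-\y^\sigma}^4\le3(|\y^\tau|^2-|\y^\sigma|^2)^2$. By
\cite[Theorem~10.2]{Billingsley}, such a bound on all increments implies that
the probability is at most $C|\y|^4/\lambda^4$. A probability is at most its
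own square root.
\end{proof}

We also use Esseen's bound for a real random variable $S$:
\begin{equation}\label{eq:esseen}
\pr(|S|\le3)\le5\int_0^1|\E\cos(uS)|\,du.
\end{equation}
It holds because $2\int_0^1(1-u)\cos(uS)\,du=\bigl(\frac{\sin(S/2)}{S/2}\bigr)^2$
is nonnegative, and exceeds $0.4$ when $|S|\le3$.

\begin{lemma}\label{lem:projection}
Let $f$ be as in Theorem~\ref{thm:main}, and let $X^{(v)}$ be independent
copies of $X_t$. For a monotone path to $\y$, put
$S_\tau=\sum_vX^{(v)}\y^\tau(v)$. Then
\[
\pr\Bigl(\max_\tau|S_\tau|>\tfrac12\Bigr)\le C\,tf(\y)
\qquad\text{and}\qquad
\pr(|S_\ell|\le3)\le\frac{C}{\sqrt{tf(\y)}}.
\]
\end{lemma}
\begin{proof}
Given the magnitudes $|X^{(v)}|$, the signs are independent and uniform. By
Lemma~\ref{lem:max}, the first probability is at most
$C\sum_v\E\min\{1,(X^{(v)}\y(v))^2\}$. Since
$\min\{1,w^2\}\le7(1-\frac{\sin w}{w})=7\int_0^1(1-\cos uw)\,du$, for $z\ge0$
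we have
\begin{align*}
\E\min\{1,(X_tz)^2\}&\le7\int_0^1\bigl(1-e^{-tf(uz)}\bigr)\,du&&\text{(\LK)}\\
&\le7tf(z).&&\text{($f$ is nondecreasing)}
\end{align*}
This gives the first bound. For $0<u\le1$, monotonicity and
Lemma~\ref{lem:basic}(a) give $f(uz)\ge f(z/\lceil1/u\rceil)\ge u^2f(z)/4$.
Thus $0\le\E\cos(uS_\ell)=e^{-tf(u\y)}\le e^{-u^2tf(\y)/4}$, and the second
bound follows from~\eqref{eq:esseen}.
\end{proof}

\section{The \QTower}\label{sec:tower}

Throughout this section $f$ is as in Theorem~\ref{thm:main}. If $f(1)=0$ then
$f$ vanishes, so we normalize $f(1)=1$. Let $\x^\tau$ be the vector after
$\tau$ updates, and let $F=f(\x)$ be the final moment. The sketch will return
$0$ on the empty stream, and otherwise $1\le F\le N^2$. We may assume that $N$
is large and that $\epsilon$ is a sufficiently small power of $1/2$. It is
enough to achieve error $O(\epsilon F)$.

\subsection{The \Alarm}

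\begin{lemma}[\Alarm]\label{lem:alarm}
There is a register of $O(\log\log N)$ qubits that reads up to $N$ real numbers
$y_1,y_2,\dots$ and may ring after each one, with the following guarantee. Fix
the input and let $S_\tau=y_1+\dots+y_\tau$. With probability at least
$1-N^{-2}$, the register does not ring before the first $\tau$ with
$|S_\tau|>1/2$, and it has rung by the first $\tau$ with $|S_\tau|\ge3$.
\end{lemma}
\begin{proof}
If some $|y_\tau|>1$ the register rings at once. This is allowed, since
$|S_{\tau-1}|$ or $|S_\tau|$ then exceeds $1/2$. So we consider only inputs
with $|y_\tau|\le1$.

\emph{The ideal register.} Let $K=\lceil C\log N\rceil$ with $C$ large. We work
in $L^2$ of the circle, with normalized measure. Let $\psi$ be the unit vector
proportional to $\cos^{2K}(\theta/2)$, a trigonometric polynomial of degree
$K$. Let $U_y$ be translation by $y$, and let $M$ be multiplication by
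\[
M(\theta)=\exp\bigl(-e^{-K\cos\theta}\bigr).
\]
The vector $\varphi_\tau=MU_{y_\tau}\cdots MU_{y_1}\psi$ is given by
\begin{equation}\label{eq:survive}
\varphi_\tau(\theta+S_\tau)=\psi(\theta)\prod_{\sigma=1}^{\tau}M(\theta+S_\sigma).
\end{equation}
Comparing $\psi^2$ on $[-\frac14,\frac14]$ with its values outside
$[-\frac12,\frac12]$ shows that all but $e^{-\Omega(K)}$ of its mass lies in
$|\theta|\le\frac12$. Consider such a $\theta$. If $|S_\sigma|\le\frac12$ for
all $\sigma\le\tau$, then $\cos(\theta+S_\sigma)>\frac12$, and the product
in~\eqref{eq:survive} is at least $1-Ne^{-K/2}$. If $\tau$ is the first time
with $|S_\tau|\ge3$, then $2.5\le|\theta+S_\tau|\le4.5$. So
$\cos(\theta+S_\tau)<-\frac15$, and the product is at most $\exp(-e^{K/5})$.
Therefore $\|\varphi_\tau\|^2\ge1-N^{-3}$ in the first case and
$\|\varphi_\tau\|^2\le N^{-3}$ in the second.

\emph{Few frequencies are used.} For real $\theta$ and $h=\pm1/K$, the
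imaginary part of $K\cos(\theta+ih)$ has absolute value at most
$K\sinh(1/K)<\pi/2$. Hence $e^{-K\cos(\theta+ih)}$ has positive real part, and
\[
|M(\theta+ih)|\le1.
\]
All functions in~\eqref{eq:survive} are entire and $2\pi$-periodic, so
Parseval's identity gives
\[
\sum_{l\in\Z}|\hat\varphi_\tau(l)|^2e^{-2lh}
=\|\varphi_\tau(\cdot+ih)\|^2\le\|\psi(\cdot+ih)\|^2\le e^2.
\]
Let $\Pi$ project onto the frequencies $|l|\le K^2$. Using both signs of $h$,
we get $\|(I-\Pi)\varphi_\tau\|\le4e^{-K}$.

\emph{The actual register.} Its state space is the range of $\Pi$, of dimension
$2K^2+1$, and it starts in $\psi$. On input $y$ it performs a two-outcome
measurement in which ``quiet'' has the contraction $\Pi MU_y$ as its Kraus
operator. The other outcome is ``ring.'' The register is quiet through step
$\tau$ with probability $\|\tilde\varphi_\tau\|^2$, where
$\tilde\varphi_0=\psi$ and
$\tilde\varphi_\tau=\Pi MU_{y_\tau}\tilde\varphi_{\tau-1}$. Finally,
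\[
\|\tilde\varphi_\tau-\varphi_\tau\|
\le\|\tilde\varphi_{\tau-1}-\varphi_{\tau-1}\|+\|(I-\Pi)\varphi_\tau\|,
\]
so $\|\tilde\varphi_\tau-\varphi_\tau\|\le4Ne^{-K}\le N^{-3}$. The two failure
probabilities sum to at most $6N^{-3}$.
\end{proof}

\subsection{The Scale Counter}

A \emph{scale counter} maintains a nondecreasing integer $\kappa$, initially
$0$. Write $\kappa_\tau$ for its value after update $\tau$, and
$\kappa_{\rm end}$ for its final value. We do not require $2^\kappa$ to
approximate the moment at all times. It may lag badly while the moment is still
far below its final value.

\begin{definition}[good run]\label{def:good}
A run of a scale counter is \emph{good} if
\[
2^{\kappa_{\rm end}}\le C_0F
\qquad\text{and}\qquad
f(\x^\tau)\le\max\bigl\{C_0\sqrt{2^{\kappa_\tau}F},\ \epsilon^2F\bigr\}
\quad\text{for all }\tau.
\]
Here $C_0\ge1$ is a sufficiently large absolute constant.
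\end{definition}

\begin{lemma}\label{lem:counter}
With a random oracle, there is a scale counter on $O(\log\log N)$ qubits whose
run is good with probability at least $0.97$.
\end{lemma}
\begin{proof}
The counter works in epochs. Epoch $k$ starts a new \Alarm{} and uses new
independent copies $X^{(v)}$ of $X_{2^{-k}}$. On $\Update(v)$ it feeds
$X^{(v)}$ to the \Alarm. When the \Alarm{} rings, $\kappa$ becomes $k+1$ and
the next update starts epoch $k+1$. Let $\Delta_k$ be the frequency vector of
the updates in epoch $k$, with $\Delta_k=0$ if that epoch is never reached. The
start of an epoch is independent of its own randomness, so in the next two
estimates we condition on the start. Put $k_*=\lceil\log_2F\rceil$.

\emph{The counter does not run ahead.} The rest of the stream is a monotone
path to a vector of moment at most $F$. By Lemmas~\ref{lem:projection}
and~\ref{lem:alarm}, epoch $k$ rings with probability at most
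$C2^{-k}F+N^{-2}$. So there is a constant $c_1$ such that
$\kappa_{\rm end}\le k_*+c_1$ with probability $0.99$. We freeze the counter if
it exceeds $2\log_2N+c_1+1$, so $\kappa$ takes $O(\log\log N)$ bits.

\emph{The counter does not fall far behind.} Let $\lambda\ge4$, and let
$\sigma$ be the first time at which the updates since the start of epoch $k$
have moment above $\lambda2^k/4$. By Lemma~\ref{lem:basic}(a), their moment at
that time is at most $(\sqrt{\lambda2^k}/2+1)^2\le\lambda2^k$. So
$f(\Delta_k)>\lambda2^k$ implies that $\sigma$ exists and that the \Alarm{} is
still quiet after time $\sigma$. The same two lemmas give
\[
\pr\bigl(f(\Delta_k)>\lambda2^k\bigr)\le C\lambda^{-1/2}+N^{-2}.
\]
Apply this for $0\le k\le k_*$ with $\lambda=B\,2^{(k_*-k)/2}$, where $B$ is a
large constant. The bounds sum to at most $0.02$. Outside these events,
$f(\Delta_k)\le B\,2^{(k_*+k)/2}$ for all $k$; for $k>k_*$ this is automatic
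because $f(\Delta_k)\le F$. Since
$\x^\tau\le\Delta_0+\dots+\Delta_{\kappa_\tau}$,
\[
\sqrt{f(\x^\tau)}\le\sum_{k\le\kappa_\tau}\sqrt{f(\Delta_k)}
\le7\sqrt B\,2^{(k_*+\kappa_\tau)/4}.
\]
Squaring and using $2^{k_*}\le2F$ completes the proof.
\end{proof}

\subsection{Compressed Levels}

Set
\[
m=25\epsilon^{-2},\qquad L=4\log_2(1/\epsilon),\qquad
d_j=\lceil10^4C_0\,m\,2^{-j/8}\rceil\quad(0\le j\le L).
\]
Let $V_j$ be the number of strings in $\F_2^m$ of Hamming weight at most
$2d_j$, and let $s_j=\lceil\log_2V_j\rceil\le m$. A random linear map
$\F_2^m\to\F_2^{s_j}$ sends a given nonzero string to zero with probability
$2^{-s_j}$. So some linear map $H_j$ sends no nonzero string of weight at most
$2d_j$ to zero, and is therefore injective on the strings of weight at most
$d_j$. As $d_0\ge m$, we take $H_0$ to be the identity. The bound
$\sum_{l\le r}\binom ml\le(em/r)^r$ for $r\le m$ gives
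\begin{equation}\label{eq:space}
\sum_{j=0}^Ls_j=O\Bigl(m\sum_{j\ge0}(j+1)2^{-j/8}\Bigr)=O(\epsilon^{-2}).
\end{equation}

Both $d_j$ and $s_j$ are nonincreasing in $j$. Hence the rule
$H_jb\mapsto H_{j-1}b$, for $b$ of weight at most $d_j$, extends to an
injection $\F_2^{s_j}\to\F_2^{s_{j-1}}$. Let $W_j$ be the corresponding
isometry. Write $\mathsf T_h\ket b=\ket{b+h}$, and let $e_1,\dots,e_m$ be the
standard basis of $\F_2^m$. For $\theta\in\R^m$, define the unit vector
\[
\ket\theta_j=\prod_{a=1}^m\exp\bigl(\tfrac i2\theta_a\mathsf T_{H_je_a}\bigr)\ket0
\]
on $s_j$ qubits. The factors commute, so further rotations of this form simply
add to $\theta$. The state $\ket\theta_0$ is a product of $m$ qubits with
angles $\theta_a$.

\begin{lemma}\label{lem:recode}
If $j\ge1$ and $\sum_a|\sin(\theta_a/2)|\le d_j/8$, then
$\bigl\|W_j\ket\theta_j-\ket\theta_{j-1}\bigr\|\le2^{1-d_j/2}$.
\end{lemma}
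\begin{proof}
Expanding the product gives $\ket\theta_j=\sum_{b\in\F_2^m}\alpha_b\ket{H_jb}$,
where
\[
\alpha_b=\prod_{a:\,b_a=0}\cos(\theta_a/2)\prod_{a:\,b_a=1}i\sin(\theta_a/2)
\]
does not depend on $j$. The terms with $\mathrm{wt}(b)\le d_j$ cancel in the
difference. Its norm is therefore at most twice
\[
\sum_{\mathrm{wt}(b)>d_j}|\alpha_b|
\le2^{-d_j}\prod_a\bigl(1+2|\sin(\theta_a/2)|\bigr)
\le2^{-d_j}e^{d_j/4}\le2^{-d_j/2}.\qedhere
\]
\end{proof}

\begin{definition}[\QTower]
The sketch consists of a scale counter $\kappa$ and one register for each of
the levels $\kappa,\dots,\kappa+L$. Level $\kappa+j$ has \emph{depth} $j$ and
occupies $s_j$ qubits. All registers start in $\ket0$. The oracle supplies
independent copies $X^{(v,k,a)}$ of $X_{2^{-k}}$, which are independent of the
counter.
\begin{description}
\item[$\Update(v)$:] First feed $v$ to the counter. For each unit by which
$\kappa$ increases, discard the register of depth $0$, apply $W_j$ to the
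register of depth $j$ for $1\le j\le L$, and create a register of depth $L$ in
state $\ket0$. Then, for all $j$ and $a$, apply
$\exp\bigl(\frac i2X^{(v,\kappa+j,a)}\mathsf T_{H_je_a}\bigr)$ to the register
of depth $j$.
\item[$\mathsf{Query}$:] Measure the register of depth $0$, and let $Y$ be the
fraction of ones. Return $-2^\kappa\ln(1-2Y)$, or $0$ if $Y\ge1/2$.
\end{description}
\end{definition}

\subsection{Estimation of the \QTower}\label{sec:estimation}

\begin{proof}[Proof of Theorem~\ref{thm:main} with a random oracle]
The space bound follows from Lemma~\ref{lem:counter} and~\eqref{eq:space}.
Condition on a good run of the counter, which does not affect the variables
$X^{(v,k,a)}$. Put $k=\kappa_{\rm end}$. Definition~\ref{def:good} at the last
update gives $F/C_0^2\le2^k\le C_0F$. Since $\epsilon^2=2^{-L/2}$, it also
gives
\begin{equation}\label{eq:young}
2^{-k}f(\x^\tau)\le C_0^2\,2^{-j/2}
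\qquad\text{whenever }0\le j\le L\text{ and }\kappa_\tau\le k-j.
\end{equation}

Only level $k$ is read, and it undergoes a sequence of isometries on its own
register. For each depth $j$ that it visits, let $\y_j$ be the frequency vector
of all updates it has received by the end of its stay at that depth. Put
$\theta_{j,a}=\sum_vX^{(v,k,a)}\y_j(v)$. These updates all have
$\kappa_\tau\le k-j$. So~\eqref{eq:qubit}, \eqref{eq:young}, and the
monotonicity of $f$ yield
\begin{equation}\label{eq:energy}
\E\sin^2(\theta_{j,a}/2)\le2^{-k}f(\y_j)\le C_0^2\,2^{-j/2}.
\end{equation}
Hence $\E\sum_a|\sin(\theta_{j,a}/2)|\le C_0m2^{-j/4}$. By Markov's inequality,
the hypothesis of Lemma~\ref{lem:recode} fails at some depth with probability
at most $\sum_{j\ge1}8\cdot10^{-4}\,2^{-j/8}<0.01$.

Suppose it holds at every depth. Rotations are exact and isometries do not
enlarge errors, so the final state is within distance
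$\sum_{j=1}^L2^{1-d_j/2}$ of $\ket{\theta_0}_0$. This is below $0.01$, since
$d_j\ge m\sqrt\epsilon$. Thus, at a total cost of $0.02$ in probability, we may
assume that $\ket{\theta_0}_0$ is measured.

Let $\mu=2^{-k}f(\y_0)\le C_0^2$. By~\eqref{eq:qubit}, the $m$ outcomes are
independent bits of mean $(1-e^{-\mu})/2$. By Chebyshev's inequality, $Y$ is
within $\epsilon$ of this mean with probability $0.99$. As $\mu$ is bounded and
$\epsilon$ is small, the output is then
\[
2^k(\mu\pm O(\epsilon))=f(\y_0)\pm O(\epsilon F).
\]
The updates that level $k$ missed form a prefix with $\kappa_\tau<k-L$. By
\eqref{eq:young} with $j=L$, we have $f(\x-\y_0)=O(\epsilon^2F)$. Then
Lemma~\ref{lem:basic}(a) gives $f(\y_0)=(1\pm O(\epsilon))F$. The total failure
probability is at most $0.06$.
\end{proof}

\subsection{$F_2$ Without a Random Oracle}

We need a substitute for Gaussian projections whose seed has only $O(\log n)$
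bits that depend on $n$. We first hash into buckets, as in
\textsf{CountSketch}~\cite{CCF}, and use higher independence only on the
buckets. The buckets themselves are never stored.

\begin{lemma}\label{lem:cheap}
Let $R\ge2$ and $0<\eta\le1/R$. There is a random $Z\in\R^n$, determined by an
\emph{outer} seed of $O(\log(n/\eta))$ bits and an independent \emph{inner}
seed of $O((R^2+\log\frac1\eta)\log\frac1\eta)$ bits, such that the following
hold for all $\y\ne0$ and $\delta,\lambda>0$.
\begin{enumerate}
\item[(a)] $\E\inner{Z,\y}^2=|\y|^2$. For a monotone path to $\y$, we have
$\pr(\max_\tau\inner{Z,\y^\tau}^2\ge\lambda|\y|^2)\le C/\lambda$.
\item[(b)] If $|\y|\le R$, then with probability at least $1-\eta$ over the
outer seed, $|\E_{\rm inner}\cos\inner{Z,\y}-e^{-|\y|^2/2}|\le\eta$.
\item[(c)] $\pr(|\inner{Z,\y}|\le\delta|\y|)\le C(\delta+1/R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
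Take a power of two $w=\Theta(\eta^{-7})$ and an even
$r=\Theta(R^2+\log\frac1\eta)$, both with large constants. The outer seed gives
$4$-wise independent signs $\xi$ on $[n]$ and, independently, a pairwise
independent map $h:[n]\to[w]$. The inner seed gives $r$-wise independent signs
$\zeta$ on $[w]^2$. Set
\[
Z(v)=\frac{\xi(v)}{\sqrt w}\sum_{l=1}^w\zeta(h(v),l).
\]
For (a), condition on $h$ and $\zeta$, apply Lemma~\ref{lem:max} with weights
$|Z(v)|$, and use $\E Z(v)^2=1$.

For (b), let $u_b=\sum_{v:h(v)=b}\xi(v)\y(v)$, so that
$\inner{Z,\y}=\sum_{b,l}\zeta(b,l)u_b/\sqrt w$. Expanding the square gives
$\E(|u|^2-|\y|^2)^2\le2|\y|^4/w$. So $|u|^2$ is within $\eta/2$ of $|\y|^2$
with probability at least $1-\eta$. Fix such an outer seed, and note that
$|u|^2\le2R^2$. If $\zeta$ were fully independent, the expected cosine would be
\[
\prod_b\cos^w(u_b/\sqrt w)=\exp\bigl(-|u|^2/2-O(|u|^4/w)\bigr),
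\]
which is within $\eta/2$ of $e^{-|\y|^2/2}$. The moments of order at most $r$
are unchanged under $r$-wise independence. By Taylor's theorem and Khintchine's
inequality, the expected cosine changes by at most
$2(r-1)!!\,|u|^r/r!\le2R^r/(r/2)!\le\eta/2$.

For (c) we may assume $\delta\ge3/R$, and rescale so that $|\y|=3/\delta$. By
(b), $|\E\cos(t\inner{Z,\y})|\le e^{-t^2|\y|^2/2}+3\eta$ for $0<t\le1$. Now
apply~\eqref{eq:esseen}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in the standard model]
Use Lemma~\ref{lem:cheap} with $R=C_1L$ and $\eta=\epsilon/R$, for a large
constant $C_1$.

The scale counter is now classical. It stores $S_\tau=\inner{Z,\x^\tau}$
exactly, and $\kappa_\tau$ is the least $k\ge0$ with
$2^k\ge\max_{\sigma\le\tau}S_\sigma^2$. By part (a),
$2^{\kappa_{\rm end}}\le C_0F$ with probability $0.99$. For $1\le j\le L/2$,
let $\tau_j$ be the first time with $|\x^\tau|^2>2^{-j}F$. Apply part (c) with
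$\delta=c\,2^{-j/2}$, for a small absolute constant $c$. Except with
probability $C\sum_j(c\,2^{-j/2}+1/R)\le0.02$, we get
$S_{\tau_j}^2\ge c^24^{-j}F$ for all these $j$. If $|\x^\tau|^2>\epsilon^2F$,
then $2^{-j}F<|\x^\tau|^2\le2^{1-j}F$ for one such $j$. In that case
$\tau\ge\tau_j$, and so $|\x^\tau|^2\le(2/c)\sqrt{2^{\kappa_\tau}F}$. The run
is therefore good with probability $0.97$.

For the levels, put $X^{(v,k,a)}=2^{(1-k)/2}Z_a(v)$. Here $Z_1,\dots,Z_m$ share
one new outer seed and have pairwise independent new inner seeds.
Section~\ref{sec:estimation} used the distribution of these variables twice.
The first use was~\eqref{eq:energy}, which now follows from
$\sin^2(\theta/2)\le\theta^2/4$ and part (a). The second was Chebyshev's
inequality. Given the outer seed, the measured bits are pairwise independent.
Since $|2^{(1-k)/2}\y_0|\le2C_0\le R$, part (b) puts their mean within $\eta$
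of $(1-e^{-\mu})/2$, except with probability $\eta$. So the analysis goes
through. The seeds and the counter take $O(\log(nN)+\log^3(1/\epsilon))$ bits.
\end{proof}

\begin{remark}
The codes need not be stored. One can take $H_jb$ to be the first $s_j$ bits of
the product $\beta_jb$ in the field of order $2^m$. The same counting argument
shows that a suitable $\beta_j$ exists. Both finding it and decoding a syndrome
can be done by exhaustive search in $O(m)$ scratch space. If speed matters, one
can omit compression. The levels then need only single-qubit rotations, and
occupy $O(\epsilon^{-2}\log(1/\epsilon))$ qubits.
\end{remark}

\subsection{Optimality}

The matching lower bounds follow from standard reductions.

\begin{proposition}\label{prop:optimal}
Fix $p\in(1,2]$. Let $N\ge n$, and let $\epsilon\ge n^{-1/2}$ be sufficiently
small. Estimating $F_p$ takes $\Omega(\epsilon^{-2}+\log\log N)$ qubits, even
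with a random oracle. In the standard model, estimating $F_2$ takes
$\Omega(\epsilon^{-2}+\log n)$ qubits.
\end{proposition}
\begin{proof}
Suppose Alice holds $r$ bits and Bob holds an index. Using public coins, they
can form sets $A,B\subseteq[O(r)]$ such that $|A\triangle B|$, up to an
additive error of a small multiple of $\sqrt r$, reveals the indexed bit with
high constant probability~\cite{JKS}. Streaming $A$ and then $B$ gives
$F_p=|A|+|B|+(2^p-2)|A\cap B|$. So for $r$ a small multiple of $\epsilon^{-2}$,
the sketch of $A$ together with $|A|$ is a random access code. Such a code
needs $\Omega(r)$ qubits~\cite{Nayak}.

The sketch of $2^j$ copies of one item determines $j$ with probability $2/3$.
An $s$-qubit state identifies one of $J$ equally likely messages with
probability at most $2^s/J$~\cite{Nayak}. Hence $2^s=\Omega(\log N)$.

For the last bound, follow~\cite{AMS} and take $2^{\Omega(n)}$ subsets of $[n]$
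of size $n/4$ with pairwise intersections at most $n/8$. Appending $A$ to $A$
gives $F_2=n$, while appending $A$ to any other set gives $F_2\le3n/4$. Without
an oracle, the states of the sketch on these sets are therefore pairwise
$\Omega(1)$ apart in trace norm. They lie in the unit ball of a real space of
dimension $4^s$, which holds only $2^{O(4^s)}$ such points.
\end{proof}

\section{Bounded Memory and Subordinators}\label{sec:incremental}

We now prove Theorem~\ref{thm:incremental}. In a small memory, the channel of a
typical item is dominated by a multiple of the average channel. Planting a
frequent item therefore changes the dynamics only slightly. For quantum memory
we exploit this by the classical simulation method of quantum
metrology~\cite{DKG}. For classical memory a stronger conclusion follows from
the Markov chain tree theorem, as in the theory of finite-memory
estimation~\cite{HC,LR}.

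\begin{lemma}\label{lem:growth}
Let $f$ be as in Theorem~\ref{thm:incremental}, let $k,x\ge1$ be integers, and
let $S=2^s$. Put $\lambda=2\cdot10^6S^3k$ for classical sketches and
$\lambda=10^{10}S^2k^2$ for quantum sketches. Suppose a sketch of size $s$
solves Problem~\ref{prob:test} for $T=100\lambda f(x)$, some
$n\ge10^6\lambda^2$, and some $N\ge100\lambda x$. Then
$f(kx)<100D\lambda f(x)$.
\end{lemma}
\begin{proof}
A \emph{block} is a run of $x$ updates to one item. Let $\ell$ be geometric on
$\{0,1,\dots\}$ with mean $\lambda$. The \emph{null} stream has $\ell$ blocks
with independent uniform items. The \emph{planted} stream picks a uniform
$v\in[n]$ and replaces the item of each block by $v$, independently with
probability $q=100k/\lambda$.

With probability at least $0.98$, the null stream has at most $100\lambda$
blocks with distinct items, and so has moment at most $T$. The number of
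replaced blocks is geometric with mean $100k$. So with probability at least
$0.98$, the planted stream has at most $100\lambda$ blocks and moment at least
$f(kx)$. If $f(kx)\ge DT$, the two acceptance probabilities differ by more than
$1/4$. We show that they differ by at most $0.02$.

Fix the oracle. Let $P_v$ be the channel of a block of $v$, and let $P$ be its
average over $v$. The null stream applies $P$ at each step, and the planted
stream applies $P'=(1-q)P+qP_v$. Let $J_v$ and $J$ be the Choi matrices of
$P_v$ and $P$, and let $J^+$ be the pseudoinverse of $J$. The support of $J_v$
lies in that of $J$, so
\[
J_v\preceq\tr(J^+J_v)\,J,\qquad\text{and}\qquad
\E_v\tr(J^+J_v)=\operatorname{rank}J\le S^2.
\]
Put $\eta=1/(100S^2)$. With probability at least $0.99$ over $v$, the map
$P-\eta P_v$ is completely positive. For stochastic matrices this says that
$\eta P_v\le P$ entrywise. Fix such a $v$. It remains to bound the difference
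by $0.01$.

\emph{Quantum memory.} Write $P=\eta P_v+(1-\eta)Q$ for a channel $Q$. Then
$P'=\eta'P_v+(1-\eta')Q$ with $\eta'=\eta+q(1-\eta)$. So the two runs are the
same process driven by $\ell$ independent coins, of bias $\eta$ in one case and
$\eta'$ in the other. The relative entropy per coin is at most
$(\eta'-\eta)^2/(\eta(1-\eta))\le q^2/\eta$. By Pinsker's inequality, the
difference is at most
\[
\E\sqrt{\ell q^2/\eta}\le q\sqrt{\lambda/\eta}=1000Sk/\sqrt\lambda=0.01.
\]

\emph{Classical memory.} Consider the chain that restarts from the initial
distribution with probability $1/(1+\lambda)$ and otherwise follows $P$. Its
stationary distribution $\pi$ is the law of the final state on the null stream.
Define $\pi'$ from $P'$ in the same way. The transition probabilities of the
second chain are between $1-q$ and $1+q/\eta$ times those of the first. In
particular, both chains are irreducible on the same set of reachable states. By
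the Markov chain tree theorem~\cite{LR}, $\pi(i)$ is proportional to the sum,
over spanning trees directed toward $i$, of the product of their transition
probabilities. Each product has fewer than $S$ factors. Therefore
\[
\pi'(i)\ge\Bigl(\frac{1-q}{1+q/\eta}\Bigr)^{S}\pi(i)
\ge(1-200S^3q)\,\pi(i)=0.99\,\pi(i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incremental}]
\emph{Sufficiency in (a) and (b).} Suppose $g\le f\le Kg$ on $\N$, and set
$t=1/(3T)$ and $D=6K$. If $g$ is a Laplace exponent, use the one-bit cell
of~\cite{PW}: $\Update(v)$ sets the bit when $X_t^{(v)}$ exceeds a fresh
standard exponential variable. The bit is set with probability $1-e^{-tg(\x)}$,
and we reject if it is. If $g$ is a real characteristic exponent, use two
\Levy{} qubits and reject if either returns $1$. Both tests reject with
probability at most $1/3$ when $tg(\x)\le1/3$, and at least $2/3$ when
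$tg(\x)\ge2$.

\emph{Necessity in (a) and (b).} Let $\alpha=1$ for bits and $\alpha=2$ for
qubits. By Lemma~\ref{lem:growth} with $k=\lceil y/x\rceil$, there is a
constant $K\ge1$ such that $f(y)\le K(y/x)^\alpha f(x)$ for all integers
$y\ge x\ge1$. The function
\[
\phi(u)=\inf_{x\in\{1,2,\dots\}}f(x)\bigl(1+u/x^\alpha\bigr)
\]
is nonnegative, nondecreasing, and concave. For integers $y\ge1$ it satisfies
$f(y)/K\le\phi(y^\alpha)\le2f(y)$. Replace $\phi$ on $[0,1]$ by
$u\mapsto u\phi(1)$, which preserves concavity. Like every continuous,
nondecreasing, concave function that vanishes at $0$, it can now be written as
$\phi(u)=\gamma u+\int\min\{1,su\}\,\nu(ds)$ with $\gamma,\nu\ge0$. The Laplace
exponent $G(u)=\gamma u+\int(1-e^{-su})\,\nu(ds)$ lies between $(1-1/e)\phi$
and $\phi$. So $f(y)$ is comparable to $G(y^\alpha)$, which is a real
characteristic exponent when $\alpha=2$.

\emph{Part (c).} We may assume $S\le n^{1/20}$. Take $x=1$ and
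$k=\lceil n^{1/4}\rceil$. Then $\lambda=O(n^{2/5})$, so Lemma~\ref{lem:growth}
applies for large $n$. It gives $k^p=O(S^3k)$, that is,
$S=\Omega(n^{(p-1)/12})$.
\end{proof}

\begin{remark}
The classical argument relies on the absence of a free clock in
Definition~\ref{def:model}. If the time index is supplied for free, a planted
item of this kind can be detected with $(\log\log n)^{O(1)}$
bits~\cite{BGLWWZ}. The \QTower{} does not use a clock.
\end{remark}

\section{Tractability and the Fourier-Hahn-\Levy{} Method}\label{sec:fhl}

\subsection{I: Bounded Space}

Pettie and Wang search for decompositions with a linear program. We turn a
solution of the dual program into two compound Poisson inputs. Their moments
differ, but their Fourier transforms are uniformly close, so a spectral bound
of the kind used in communication complexity~\cite{LS} shows that no small
sketch can tell them apart. Duality plays a similar role in~\cite{AKR}.

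\begin{proof}[Proof of Theorem~\ref{thm:fhl}(a)]
Put $\rho=2^{s/2}$. It suffices to find a decomposition that is valid on each
finite box $V=\{-r,\dots,r\}^d$. Indeed, the bounds $0\le g_\pm\le\rho f$ let
us take a pointwise convergent subsequence as $r\to\infty$, and
Lemma~\ref{lem:basic}(b) applies to the limit. Suppose that no decomposition is
valid on some such $V$ with $r\ge1$.

\emph{Duality.} Let $\mathcal C\subseteq\R^V$ be the convex cone of
restrictions of real characteristic exponents. It is closed: a sequence that is
bounded on $V$ is pointwise bounded on $\Z^d$ by Lemma~\ref{lem:basic}(a), and
Lemma~\ref{lem:basic}(b) applies to a subsequence. The members of $\mathcal C$
are nonnegative, so the convex cone
\[
\{(g_+-g_-,\,h):\ g_\pm\in\mathcal C,\ h\ge g_++g_-\}\subseteq\R^V\times\R^V
\]
is closed as well. By assumption it misses the compact convex set
$\{(g,\rho f):|g-f|\le\epsilon f\}$. So some functional
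$(g,h)\mapsto\inner{w,g}-\inner{u,h}$ is nonpositive on the cone and positive
on that set. This means that $u\ge0$ and
\begin{equation}\label{eq:dual}
|\inner{w,\psi}|\le\inner{u,\psi}\ \text{ for all }\psi\in\mathcal C,
\qquad
\inner{w,f}>\epsilon\inner{w_++w_-,f}+\rho\inner{u,f},
\end{equation}
where $w_\pm$ are the positive and negative parts of $w$. Let
$\lambda=\rho/\epsilon\ge2\rho$, and put
\[
a=w_-+\lambda u,\qquad b=w_++\lambda u.
\]
By~\eqref{eq:dual}, $\inner{b,f}-\inner{a,f}>\epsilon\inner{a,f}$. Choose $T$
with $\inner{a,f}<T$ and $(1+\epsilon)T<\inner{b,f}$.

\emph{Two inputs.} For $c\in\{a,b\}$, form a random vector $\z_c\in(\Z^d)^n$ as
follows. For each $y\in V$, take a $\mathrm{Poisson}(c(y))$ number of copies of
$y$. Give each copy a uniform sign, and add it to a uniform coordinate. All of
the inequalities above survive multiplying $w,u,T$ by a common positive factor.
Take this factor large, so that the law of large numbers applies. Then take $n$
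so large that the copies are unlikely to share a coordinate. This ensures
\[
\pr(f(\z_a)\le T)\ge0.99\qquad\text{and}\qquad
\pr(f(\z_b)\ge(1+\epsilon)T)\ge0.99.
\]
The characteristic function of $\z_c$ at $(s_1,\dots,s_n)\in(\R^d)^n$ is
\[
e^{-\inner{c,\psi}},\qquad\text{where}\quad
\psi(y)=\frac1n\sum_{v=1}^n\bigl(1-\cos\inner{s_v,y}\bigr).
\]
This $\psi$ belongs to $\mathcal C$. So by~\eqref{eq:dual}, the two
characteristic functions differ everywhere by at most
\begin{equation}\label{eq:close}
e^{-\lambda\inner{u,\psi}}\bigl|e^{-\inner{w_-,\psi}}-e^{-\inner{w_+,\psi}}\bigr|
\le e^{-\lambda\inner{u,\psi}}\inner{u,\psi}\le\frac1{e\lambda}.
\end{equation}

\emph{No small sketch separates them.} Let $\Lambda=\{-M,\dots,M\}^{dn}$. Take
$M$ so large that, for uniform $\y\in\Lambda$, we have $\y+\z_a\in\Lambda$ with
probability at least $0.99$. Fix an $s$-qubit test for these $n$ and $T$, with
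$N\ge\max\{2n,M\}$. For $\x,\y\in\Lambda$, let $p(\x,\y)$ be its acceptance
probability on the stream that adds $\x$ and then subtracts $\y$. Put
\[
p_c=\frac1{|\Lambda|}\sum_{\x,\y\in\Lambda}\pr(\z_c=\x-\y)\,p(\x,\y).
\]
Correctness gives $p_a\ge\frac23\cdot0.98$ and $p_b\le\frac13+0.01$, so
$p_a-p_b>1/4$.

Now fix the oracle. The acceptance probability is $\tr(\sigma_\x B_\y)$, where
$\sigma_\x$ is the state after the first half of the stream and
$0\preceq B_\y\preceq I$ describes the rest of the computation. Their
Hilbert--Schmidt norms are at most $1$ and $2^{s/2}$. By~\eqref{eq:close} and
Plancherel's theorem, convolution with the difference of the laws of $\z_a$ and
$\z_b$ has norm at most $1/(e\lambda)$ on matrix-valued $\ell_2(\Z^{dn})$.
Extend $\sigma$ and $B$ by zero outside $\Lambda$, apply Cauchy--Schwarz, and
average over the oracle. We obtain
\[
p_a-p_b\le\frac{2^{s/2}}{e\lambda}\le\frac1{2e}<\frac14,
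\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fhl}(b)]
Keep $C\rho^2/\epsilon^2$ \Levy{} qubits for each of $g_+$ and $g_-$, at time
$t=1/(\rho T)$. Let $Y_\pm$ be the fractions of ones. Put
$\hat g_\pm=-t^{-1}\ln(1-2Y_\pm)$, with value $\infty$ if $Y_\pm\ge1/2$. By
\eqref{eq:qubit} and Chebyshev's inequality, the following holds for both signs
with probability $0.9$. If $g_\pm(\x)\le3\rho T$, then
$|\hat g_\pm-g_\pm(\x)|\le\epsilon T/2$; otherwise $\hat g_\pm>2\rho T$.

Accept exactly when both estimates are at most $2\rho T$ and
$\hat g_+-\hat g_-\le(1+2\epsilon)T$. If $f(\x)\le T$, then
$g_\pm(\x)\le\rho T$ and $g_+(\x)-g_-(\x)\le(1+\epsilon)T$, so we accept. If
$f(\x)\ge(1+10\epsilon)T$, then
$g_+(\x)-g_-(\x)\ge(1-\epsilon)f(\x)>(1+3\epsilon)T$, so one of the conditions
fails.
\end{proof}

\subsection{II: Polylogarithmic Space}

Conjecture~1 of~\cite{PW} concerns functions whose moments can be estimated on
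$\{-n,\dots,n\}^n$ with $\mathrm{poly}(\epsilon^{-1},\log n)$ bits. It predicts
that they have decompositions valid on $\{-n,\dots,n\}$ with
$\rho=\mathrm{poly}(\epsilon^{-1},\log n)$. The difficulty is that this much
space can hold a coordinate exactly, after which any function of it can be
evaluated.

\begin{proposition}\label{prop:counter}
There is a symmetric $f:\Z\to\{0,1,3\}$ that is tractable in this sense, and
for which every $(1/4,\rho)$-decomposition valid on $\{-n,\dots,n\}$ has
$\rho=\Omega(\sqrt n)$.
\end{proposition}
\begin{proof}
Let $r_1,r_2,\dots\in\{-1,1\}$ be the Rudin--Shapiro sequence. It satisfies
$|\sum_{x\le\ell}r_xe^{isx}|\le C\sqrt\ell$ for all $\ell$ and
$s$~\cite{Rudin}. Put $f(0)=0$ and $f(x)=2+r_{|x|}$ otherwise. Since
$1\le f\le3$ away from $0$, an estimate of $F_0$~\cite{KNW} and
$O(\epsilon^{-2})$ uniform samples from the support~\cite{JST} approximate
$f(\x)$.

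For $|s|\le\pi$ we have
\[
\Bigl|\sum_{x=1}^nr_x(1-\cos sx)\Bigr|=O\bigl(\sqrt n\,\min\{1,n^2s^2\}\bigr),
\qquad
\sum_{x=1}^n(1-\cos sx)=\Theta\bigl(n\min\{1,n^2s^2\}\bigr).
\]
For $|s|<1/n$, the first bound follows by summation by parts, because
$1-\cos sx$ increases with $x$. Letting $s\to0$ covers the function $x^2$.
Hence every real characteristic exponent $\psi$ satisfies
$|\sum_{x\le n}r_x\psi(x)|\le Cn^{-1/2}\sum_{x\le n}\psi(x)$. It follows that
$\sum_{x\le n}r_x(g_+-g_-)(x)=O(\rho\sqrt n)$. On the other hand, this sum is at
least $\sum_{x\le n}r_xf(x)-3n/4=n/4-O(\sqrt n)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The two families of processes in the work of Pettie and Wang correspond to two
kinds of memory. For nondecreasing functions, and up to constant factors,
bounded classical memory reaches the Laplace exponents and bounded quantum
memory reaches the real characteristic exponents. A quantum sketch also pays
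only an additive $O(\log\log N)$ for not knowing the scale of the answer. As a
result, $F_2$ takes as many qubits as $F_0$ takes bits, up to a constant
factor.

The advantage has limits. It removes a logarithmic factor from the \textsf{AMS}
bound, and is exponential only when hash functions are free. Theorem~\ref{thm:main}
does not allow deletions. Finally, we use the usual noiseless model, in which
very small rotations are applied accurately.

\subsection{Conjectures}

Theorem~\ref{thm:incremental}(a) describes classical memory only up to constant
factors. We expect a version at every accuracy, parallel to
Theorem~\ref{thm:fhl}.

\begin{conjecture}
Let $f:\N\to\R_+$ be nondecreasing with $f(0)=0<f(1)$. Then $f$ is
$(1+\epsilon)$-testable in incremental streams with $O_\epsilon(1)$ bits for
every $\epsilon>0$ if and only if, for every $\epsilon>0$, there are Laplace
exponents $G_\pm$ and a finite $\rho$ such that $|G_+-G_--f|\le\epsilon f$ and
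$G_++G_-\le\rho f$ on $\N$.
\end{conjecture}

\end{document}
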